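# Word Equations under Acyclic Length Constraints: Almost Periodic Lengths and a Decision Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study word equations with regular membership and Presburger constraints on lengths. The full logic is undecidable, and the known decidable fragments with length equalities restrict the equations. We restrict only the way lengths are compared. Group the string constraints into components that share no variables, do the same for the arithmetic, and join two components by one edge for each length they share. We prove that satisfiability is decidable whenever this graph is a forest, whatever the equations are. The proof rests on a Parikh-type theorem. For any word equations with regular membership, and without length constraints, the set of lengths taken by a variable is a computable ultimately periodic set minus a set of density zero.

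**Keywords:** String logic · Word equations · Length constraints · Decision procedure · Local–global principle

## 1 Introduction

Programs that manipulate strings give rise to constraints that mix word equations, regular membership and arithmetic on lengths. Without arithmetic, satisfiability is decidable by the theorems of Makanin [14] and Schulz [16]. With arithmetic it was recently proved undecidable, by Gambhir [8] and by Mansutti and Starchak [15], who also credit an announcement by Li. The question is now which combinations remain decidable.

The known answers that admit length equalities restrict the word equations. They cover acyclic and chain-free constraints [1,2], regular-oriented equations [13] and quadratic equations in two unknowns [5]. For unrestricted equations one can add length constraints that are already regular, and counting disequalities [4]. To our knowledge, even the following case was open. Given two arbitrary systems with disjoint variables, do they have solutions in which a variable of the first and a variable of the second have the same length?

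Our starting point is Le's procedure [12] for equations with repeated variables. It rests on two ideas: limit the cycles of a dependency graph, and treat lengths as ultimately periodic sets. Exact periodicity is not available, even when each variable occurs twice (see [13] and Section 3). We show that suitable versions of both ideas nevertheless apply to all word equations. Periodicity holds up to density zero, and cycles need only be excluded between the string constraints and the arithmetic.

**Contributions.**

- For word equations, disequations and regular membership, we prove that the set of lengths of any one variable is a computable ultimately periodic set minus a set of density zero (Theorem 1).
- We prove a local–global principle for formulas whose string and arithmetic components form a forest. Such a formula is satisfiable if and only if it is satisfiable whenever lengths are compared only up to a threshold and a modulus (Theorem 2).
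- We obtain a decision procedure for these formulas. In particular, any Presburger constraint may be imposed on any number of variable-disjoint systems, provided it mentions at most one length from each.

We give no complexity bound.

## 2 Preliminaries

### 2.1 String Logic

Fix a finite alphabet Σ. A *string atom* has the form U = V, U ≠ V or U ∈ 𝓛, where U and V are words over Σ and string variables, and 𝓛 is regular. An *arithmetic atom* is a Presburger formula, possibly quantified, in integer variables and lengths |x|.

A *formula* is a conjunction of atoms. It is a *string formula* if it has no arithmetic atoms. We use the Makanin–Schulz theorem [14,16]: *satisfiability of string formulas is decidable.*

The *spectrum* of a variable x is the set of numbers |σ(x)|, where σ ranges over the solutions. A *progression* is a set a + dℕ with d ≥ 1. A subset of ℕ is *ultimately periodic* if it is a finite union of points and progressions.

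**Definition 1 (Hull).** A *hull* of S ⊆ ℕ is an ultimately periodic set P ⊇ S such that every progression in P contains a progression in S.

### 2.2 Normalized Form

A *system* consists of finitely many word equations, a morphism μ from Σ\* to a finite monoid M, and a constraint μ(σ(y)) = μ_y for each variable y. We call μ(v) the *type* of v, and assume that only the empty word has type 1. We fix a multiple ω ≥ 2 of |M|!, so that s^ω is idempotent for all s ∈ M.

A disequation is equivalent to a finite disjunction of conjunctions of equations with fresh variables. Hence the solution set of a string formula is, effectively, a finite union of projections of solution sets of systems.

## 3 Illustrative Example

Consider the string formula

  x = yz ∧ x = zy ∧ y ∈ (a⁺b)⁺ ∧ z ∈ (a⁺b)⁺.

The words y and z commute, so they are powers of one word, which has length at least 2. Thus |x| is composite. Conversely, y = a^{i+1}b and z = y^{j+1} give

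  |x| = ij + 2i + 2j + 4.

So the spectrum of x is the set of composite numbers. It is not ultimately periodic, but it has density one and hull ℕ.

Varying i or j alone gives a progression of difference at least 2. Density one comes from varying both, because the nonconstant coefficients have gcd 1. We will find such polynomials, with bounded gcd, for every system.

Now take two disjoint copies of the formula, and require that |x| is odd and |x′| = |x| + 2. The hulls allow every odd value of |x|. Restricting to |x| ∈ 9 + 6ℕ satisfies the first copy. Restricting further to |x| ∈ 33 + 30ℕ satisfies the second. This successive restriction is the mechanism behind the local–global principle.

## 4 The Solver

### 4.1 Overview

Let π be a formula. A string variable is *measured* if its length occurs in an arithmetic atom.

- The *string blocks* of π are the connected components of its string atoms, where atoms are connected if they share a variable. A measured variable that occurs in no string atom forms a block by itself.
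- The *arithmetic blocks* are the connected components of its arithmetic atoms, where atoms are connected if they share a free integer variable or a length |x|.

Write n ≈_N n′ if n = n′, or if n, n′ ≥ N and n ≡ n′ (mod N!). This relation has finitely many classes, each ultimately periodic.

The *N-th relaxation* of π holds if one can choose a class for every measured variable so that each block, taken alone, is satisfiable with its measured lengths in the chosen classes. This is decidable. For a string block the choice adds only regular constraints, and for an arithmetic block it adds only Presburger constraints.

> **Algorithm 1.** For N = 1, 2, …:
> 1. If π has a model whose word lengths and absolute integer values are at most N, return SAT.
> 2. If the N-th relaxation of π fails, return UNSAT.

### 4.2 The Length-Acyclic Fragment

**Definition 2.** The *link graph* of π is the bipartite multigraph whose vertices are the blocks. It has one edge for each measured variable x, joining the string block of x to the arithmetic block of |x|. The formula is *length-acyclic* if this graph is a forest. Two parallel edges count as a cycle.

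The definition places no condition on the atoms inside a block, and a block may have any number of measured variables.

**Theorem 1 (Almost periodicity).** Let S be the spectrum of a variable in a string formula. One can compute a hull P of S such that P ∖ S has density zero.

**Theorem 2 (Decidability).** A length-acyclic formula is satisfiable if and only if all its relaxations hold. Hence Algorithm 1 decides satisfiability of length-acyclic formulas.

By Theorem 1, the spectrum of a variable in a string formula has a computable rational density, which is positive if the spectrum is infinite. For instance, neither the primes nor the squarefree numbers form such a spectrum. In contrast, with unrestricted length constraints every recursively enumerable set is a spectrum [15].

The equivalence in Theorem 2 can fail with a single cycle. The formula x = yz ∧ z ≠ ε ∧ |x| = |y| is unsatisfiable, but |y| = N and |z| = N! witness its N-th relaxation.

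## 5 Correctness

A model of π witnesses every relaxation. So Algorithm 1 is sound on all formulas, and it halts on satisfiable ones. It remains to show that it halts on unsatisfiable length-acyclic formulas.

Section 5.1 provides one-parameter families of solutions. Sections 5.2 and 5.3 combine them into polynomial families with bounded gcd. Sections 5.4 and 5.5 prove the two theorems.

### 5.1 Pumping

Let σ be a solution of a system. A *pumping* of σ consists of a nonempty word u and a number c(g) ∈ ℕ for each position g of each word σ(y). We require that, for every n ∈ ℕ, inserting u^{n·c(g)} after every position g gives a solution. Let κ(y) be the sum of c over σ(y). The pumping *lengthens* y if κ(y) > 0.

Let W be the concatenation of the images of all sides of the equations, followed by one *reference copy* of each σ(y). A *cut* is a boundary in W of the image of a symbol or of a reference copy. A *band* is one of the following pairs of equal intervals of W, which we call its two *sides*:

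- the two sides of an equation;
- an occurrence of a variable and its reference copy.

The numbers of cuts and bands are bounded in terms of the system.

We will define c on all of W. Its restriction to the reference copies is a pumping if the following conditions hold.

- The function c vanishes on constants.
- Every band is *preserved*: its sides spell equal words after the insertion, for every n.
- Every position with c > 0 ends an occurrence of a word w that crosses no cut and satisfies μ(wu) = μ(w).

The first lemma is a form of the classical exponent-of-periodicity argument [11,14].

**Lemma 1.** For every system there is E ≥ 3 with the following property. If p is primitive and p^E is a factor of σ(x), then σ has a pumping with u = p^ω that lengthens x. If p is a letter, then moreover κ(y) ≤ E whenever σ(y) is a power of a letter.

*Proof.* A *site* is the last position of an occurrence of p^ω in W. It is *bad* if that occurrence crosses a cut, and *good* otherwise. Since p is primitive, distinct sites are at least |p| apart. So the number of bad sites is bounded independently of σ and p.

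A *group* is a maximal sequence of good sites with consecutive distances |p|. The occurrences of a group overlap, so their union crosses no cut.

In each side of a band, take the sites whose occurrences lie inside that side, and split them into maximal sequences with consecutive distances |p|. Corresponding sequences in the two sides have equal size. Each is a union of groups and bad sites. This gives a linear equation on the sizes of the groups.

If no bad site is involved, the equation says that two groups have the same size, and we identify their unknowns. Boundedly many equations remain, with boundedly many terms and bounded constants. Together with the unknown of the group supplied by p^E in the reference copy of x, they form one of finitely many possible linear systems.

In each of these systems, either that unknown is bounded on the solutions over ℕ, or Dickson's lemma gives two comparable solutions that differ in it. For large E we are in the second case. The difference is a nonnegative solution of the homogeneous system, and we may assume that its entries are at most E.

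Let c take these entries at the last sites of the groups, and let it vanish elsewhere. Corresponding sequences receive equally many copies of p^ω, which commutes with p. So all bands are preserved. The type condition holds with w = p^ω.

If p is a letter, a reference copy that is a power of a letter contains at most one group. This gives the last assertion. ∎

**Lemma 2.** For every system there is B such that every solution with |σ(x)| ≥ B has a pumping that lengthens x and has |u| ≤ B.

*Proof.* Suppose that, for every j, some solution σ_j has |σ_j(x)| ≥ j and no pumping with |u| ≤ j that lengthens x.

**Step 1: a limit word.** By compactness, after passing to a subsequence there is a uniformly recurrent infinite word z whose prefix of length j occurs in σ_j(x). Let Z be such an occurrence in the reference copy. By Lemma 1, z contains no E-th power. Therefore:

(1) Distinct occurrences in W of the same factor of z of length t are more than t/E apart.

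We also have:

(2) If w is long enough, and wv is a factor of z that ends in w, then μ(wv^ω) = μ(w).

To prove (2), choose a factor of z whose type generates a two-sided ideal that is minimal among such ideals. Every long factor contains this one, so the types of all long factors generate the same ideal. Put s = μ(w) and write wv = v′w. By stability of finite monoids, s = μ(wv)r for some r ∈ M. Then s = μ(v′)sr = μ(v′)^ω s r^ω, and so s = μ(v′)^ω s = μ(wv^ω).

**Step 2: a forest.** A *rung* of a band is an edge joining corresponding positions in its two sides. Its *room* is the number of positions from it to the right end of the band, inclusive. The ends of a rung of room at least t start equal words of length t.

List all rungs by decreasing room, breaking ties by a fixed order on the bands. Keep a rung if its ends are not connected by earlier rungs. The kept rungs form a forest T on the positions of W. The ends of any rung of room t are joined in T by rungs of room at least t.

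Shifting a path one step to the right shows that the discarded rungs of a band b are exactly those of room at most some number t_b.

A position is *t-linked* if rungs of room at least t join it to a position g with [g, g+t) ⊆ Z. It then starts a factor of z of length t. Let s_b be the largest t such that the rung of b with room t has t-linked ends, or 0 if there is none. By shifting, the same holds for all smaller t.

Pass to a subsequence on which every s_b and t_b is constant or tends to infinity. Call a band b:

- *idle* if s_b is constant;
- *main* if s_b → ∞ and t_b is constant;
- *spare* if s_b → ∞ and t_b → ∞.

Fix ρ larger than all the constant values and large enough for (2). The *roots* are the ρ positions on either side of each cut. They include the constants and the ends of all rungs of room at most ρ.

Next fix a large L. Finally, fix j ≥ ωL so large that |Z| and all the divergent s_b and t_b exceed 3L. In the rest of this proof, "bounded" means bounded independently of L and j.

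The *ladder* of a main band consists of its rungs with room in (ρ, L]. All ladder rungs belong to T. We have:

(3) Let t ≤ L. A rung of T with a t-linked end and a non-root end is a ladder rung or has room at least t.

Indeed, if its room is t′ < t, then ρ < t′ ≤ s_b and t_b < t′. So its band is main.

**Step 3: a sufficient condition.** We fix one path in T for each band that is not idle, using only rungs of room at least L.

- For a main band, the path leads from an end of its rung of room L to a position g with [g, g+L) ⊆ Z.
- For a spare band, the path joins the two ends of its rung of room L.

Each rung on such a path *carries* the pair of intervals of length L that start at its ends. All intervals carried along one path spell the same factor of z. By (1), only boundedly many carried pairs end inside a ladder of their own band. Split the ladders at these right ends into boundedly many *pieces*.

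The *imbalance* of c on a rung is its value at the first end minus its value at the second.

**Claim.** No function c from positions to ℕ has both of the following properties.

1. Its support lies in a connected root-free subset of T. The support contains an end of a ladder rung, or a position of Z beyond the first ρ.
2. All rungs of T are balanced, except possibly two rungs e, e′ of one piece. These have opposite nonzero imbalances, and c vanishes on the rungs between them in the ladder.

To prove the claim, we build a pumping from such a function. All positions of a connected root-free set end the same word w of length ρ, and this occurrence crosses no cut. By property 1, w is a factor of z.

If e and e′ exist, let v be the word of their band that starts just after the left one and ends at the right one. Then wv is a factor of z ending in w. Otherwise take any nonempty v of bounded length with that property. Put u = v^ω. Then |u| ≤ j, and (2) gives the type condition.

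Main bands are preserved, because u commutes with v and the imbalances cancel.

Every rung of room at most ρ is balanced, since its ends are roots. Every rung of room greater than L is balanced, since its path in T contains no ladder rung. A rung of room t ∈ (ρ, L] in an idle band is also balanced: a ladder rung on its path would make its ends t-linked, although t > s_b. So idle bands are preserved.

Next, every carried pair is preserved. In an idle band all its rungs are balanced. In a main band it contains both or neither of e, e′. In a spare band it starts at a rung of T, of room greater than 3L, so again all its rungs are balanced.

The fixed path of a spare band now shows that the last L positions of its two sides stay equal after insertion. Its other rungs are balanced, so spare bands are preserved.

Finally, if c is positive at an end of a ladder rung, the fixed path of that band shows that an interval of Z becomes longer. In either case of property 1, the pumping lengthens x. This contradicts the choice of σ_j and proves the claim.

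**Step 4: pendant rungs.** Apply the claim to indicators of components of T. It follows that every ladder rung, and every position of Z beyond the first ρ, lies in a component that contains a root.

At least one ladder exists. Otherwise, by (3), each L-linked position of Z beyond the first ρ would start the same word of length L as some root. By (1), these positions start at least ⌊L/E⌋ different words, whereas the number of roots is bounded.

Call a ladder rung e *pendant* if deleting it from T leaves one of its ends in a root-free component D(e).

Suppose that D(e) contains another rung of the same piece, and let e′ be one nearest to e in the ladder. Then D(e′) ⊂ D(e). One of the two functions 1_{D(e)} ± 1_{D(e′)} has opposite imbalances on e and e′, and it contradicts the claim.

Thus D(e) contains no other rung of the piece of e. In particular, each position lies in boundedly many sets D(e), and a path to a root crosses boundedly many pendant rungs.

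Suppose that e is pendant and the next rung to its right in the piece is not. Then D(e) contains a position just before a root, or an end of the rightmost kept rung of some band. Otherwise, shifting by one would match the rungs of T at D(e) with those at D(e) + 1, and the next rung would be pendant.

There are boundedly many such positions, and hence boundedly many such rungs e. We can therefore refine the pieces, keeping their number bounded, so that each piece is entirely pendant or entirely non-pendant.

**Step 5: many rungs are not pendant.** A *cell* is a component of T after the roots and ladder rungs are deleted. Suppose that ladder rungs touch a cell, and let t be their largest room. By (3), all positions of the cell start the same factor of z of length t. In each side of a band, the touching rungs lie within t consecutive positions. By (1), boundedly many ladder rungs touch the cell.

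From a pendant rung, walk towards a root until a root or a non-pendant ladder rung is met. By Step 4, the walk crosses boundedly many cells. Positions have bounded degree, so each stopping place is reached from boundedly many pendant rungs. There are at least L − ρ ladder rungs and boundedly many roots. Hence Ω(L) ladder rungs are not pendant.

**Step 6: a long arc.** The non-pendant ladder rungs lie in the union of the paths of T between roots. This union splits into boundedly many arcs whose inner vertices are not roots and meet no further edge of the union. One arc contains Ω(L) ladder rungs.

Fix a piece, and list its rungs e₁, e₂, … in the order in which this arc crosses them. Each is crossed from the first side of the band to the second, or in the opposite direction.

Suppose that e_i and e_l, with i < l, have the same direction. Then some e_r with i < r < l lies between them in the ladder. Otherwise the indicator of the part of T between e_i and e_l would contradict the claim.

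It follows that the directions alternate, and that e_{i+1} always lies between e_i and e_{i+2}. So the arc crosses each piece in monotone order.

Cut the arc into Ω(L) subpaths, each containing two rungs of one piece. By monotonicity, the distances in the ladders between these pairs sum to O(L). So for some bounded C, at least half of the subpaths have a pair at distance at most C.

Only boundedly many subpaths contain a ladder rung of room less than EC. For large L, choose a subpath that has a close pair and no such rung. By (3), all its positions start the same factor of z of length EC. Two of them are at distance at most C, which contradicts (1). ∎

### 5.2 Compression with Invertible Loops

Lemma 2 places every large length in a progression of lengths, but it does not bound the differences. For that we need a finite description of the solutions whose loops are invertible over ℤ.

In this subsection and the next, we fix a system in the following form.

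- There are no constants. Each constant is replaced by a variable constrained to that letter.
- All variables are nonempty. This requires a finite case distinction.
- The equation y = y is present for every variable y, and equation number 0 is x = x.

Let k be the number of variable occurrences.

A *state* q consists of a finite directed multigraph with edge set A_q, equations U_i = V_i over A_q and some of the variables, and a type for each edge and each of these variables. We also call the edges *letters*. Let H_q ⊆ ℤ^{A_q} be the lattice of integer circulations of the graph. The Parikh vector [v] of a closed path v belongs to H_q.

A *transition* τ: q′ → q is a pair (h, θ) with the following properties.

- The map h sends each edge of q′ to a nonempty path of q of the same type, compatibly with a map on vertices. It fixes variables.
- The map θ sends each variable y of q to a word of the same type. This word is l_y y r_y if y is a variable of q′, and l_y otherwise, where l_y, r_y ∈ A_q\*. The variable y inside θ(y) has its type from q′.
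- For all i, the words θ(U_i) and h(U′_i) are identical, and so are θ(V_i) and h(V′_i).

Transitions compose, and τ induces a linear map τ_\*: H_{q′} → H_q. A transition is *elementary* if all h(a) have length at most 2, or if all h(a) are powers of letters. It is an *invertible loop* if q′ = q and τ_\* is an automorphism.

A *top state* has no variables, identical sides in every equation, and a nonempty closed path as U₀. A *ground state* has the equations and variable types of the original system.

Take a transition from a top state to a ground state, and replace each letter a of the ground state by a word over Σ of the same type. Then θ becomes a solution σ of the system. If λ_a is the length of the word replacing a, then

  |σ(x)| = Σ_a γ_a λ_a, where γ = τ_\*[U₀] and U₀ belongs to the top state.  (4)

**Lemma 3.** There is a finite set Q of states such that every solution arises in this way from a composite of boundedly many transitions between states of Q, each elementary or an invertible loop.

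*Proof.* We use Jeż's recompression [9], but give two positions the same letter only when the equations force this.

Given equations and a solution, close each word σ(U_i) = σ(V_i) into a directed circle with one edge per position. Glue together the paths formed by all occurrences of the same variable. To *rename* is to replace the letter at each position by its edge in the quotient graph, with the same type. We do this in the equations as well as in the solution.

*The ground state.* Form the quotient graph of the given solution. Each gluing identifies a pair of vertices and then performs a sequence of *folds*, which identify two edges that share an endpoint [17]. A fold does not increase the number of edges minus the number of vertices. So this difference is at most k.

Erase every vertex of indegree and outdegree one that is not the image of an endpoint of an occurrence, and merge its two edges. All but at most 2k of the remaining vertices have degree at least three, so at most 5k edges remain. Use these edges as letters, each with the type of the word it spells. This gives a ground state with a renamed solution.

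*The steps.* Alternate the following two steps. To *pop* a prefix or suffix of a variable is to remove it from the value and write it explicitly next to every occurrence. Variables that become empty are deleted.

- *Run step.* From every variable, pop its maximal initial run of one letter and then its maximal final run. Replace every maximal run in the words σ(U_i) by one position, and rename.
- *Pair step.* Partition the letters into left and right letters. From every variable, pop an initial right letter and a final left letter. Replace every left letter followed by a right letter by one position, and rename.

After popping, no replaced factor crosses the boundary of a variable. Every new gluing is part of an old one. So each step gives an elementary transition from the new state to the old state. Every run step shortens all variables, so the process ends in a top state.

*Finitely many states.* Let s be the number of explicit letters in the equations. After a run step there are at most s + 2k, and adjacent letters are distinct. There are at most 2k maximal explicit factors. A random partition compresses a quarter of the adjacent explicit pairs on average. So for a suitable partition, the two steps together leave at most 3s/4 + 4k explicit letters. Hence s ≤ 18k throughout.

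The number of letters with no explicit occurrence never increases. To see this, take such a new letter and consider the first old positions of its occurrences. They are connected by the old gluings and closed under them, and none of them is explicit. So they form exactly one old letter with no explicit occurrence, and different new letters give different old letters. Thus every alphabet has at most 23k letters, and only finitely many states occur up to isomorphism.

*Invertibility.* Suppose that a step deletes no variable. Then the old graph is obtained from a subdivision of the new graph by folds, which extend the gluings over the popped parts.

A fold is surjective on circulations. Indeed, lift a circulation arbitrarily, and correct the excess at the two identified vertices by a multiple of the difference of the two folded edges.

So τ_\* is surjective in all but at most k steps. The ranks of the lattices are bounded, and a surjection between lattices of equal rank is an isomorphism. Hence τ_\* is an isomorphism in all but boundedly many steps.

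In each stretch of isomorphisms, repeatedly group the steps up to the last occurrence of the current state into one loop. This leaves boundedly many invertible loops and elementary transitions. ∎

### 5.3 Polynomial Families

Fix states q′, q ∈ Q, a map on vertices, and the types of all l_y and r_y. The corresponding transitions are the solutions of a system over A_q in the unknowns h(a), l_y and r_y. Its equations compare the factors between consecutive variable occurrences in θ(U_i) and h(U′_i), and likewise for V_i. Being a path with prescribed endpoints is a regular constraint.

Thus the transitions between states of Q are the solutions of finitely many systems, and Lemmas 1 and 2 apply to them. There is a constant B ≥ 3 such that:

(5) If |h(a)| ≥ B, then τ has a pumping with |u| ≤ B and κ(a) > 0. If τ is elementary, we can also require κ(a′) ≤ B for all letters a′.

Here κ(a) refers to the unknown h(a). The word u is a closed path, because uu occurs in a path. Extending κ linearly, the pumped transitions satisfy

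  τ(n)_\* g = τ_\* g + n·κ(g)·[u].

A *family* Ψ is a composite of transitions, some of which are pumped, each with its own parameter. Its linear map is *multi-affine*, that is, of degree at most one in each parameter. Write Ψ_I for the coefficient of the product of the parameters in the set I.

Consider a family from a top state to a ground state, together with words replacing the letters. If one of these words has length at least |M|, two of its prefixes have the same type. So its length can be increased by ωn without changing its type, and we allow n as a further parameter.

Formula (4) then defines a multi-affine polynomial f with coefficients in ℕ, all of whose values on ℕ-tuples lie in the spectrum of x. If f is nonconstant, we call it a *length polynomial*. Its *content* D_f is the gcd of its nonconstant coefficients.

**Lemma 4.** There are t and m with the following property. For every solution with |σ(x)| ≥ t, some length polynomial f satisfies D_f | m and f(0) ≡ |σ(x)| (mod m).

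*Proof.* Factor σ by Lemma 3. Let m be arbitrary for now. We pass through the factors from the top state to the ground state, and replace each by a family.

At the current state q, let γ_σ be the image of [U₀] under the original factors, and let γ(n) be its image under the family built so far. Let Λ ⊆ H_q be the lattice generated by the nonconstant coefficients of γ(n).

We maintain γ(0) ≡ γ_σ (mod mH_q). We also maintain a nonzero nonnegative circulation g and an integer K ≥ 1 such that one of the following holds.

- (α) No factor has been changed, and g = γ_σ.
- (β) Kg ∈ Λ.

Both g and K will be bounded **independently of σ and m**. Initially (α) holds with K = 1.

Suppose that we append a family Ψ. Comparing coefficients shows that the new lattice contains Ψ_∅Λ. In both cases (α) and (β), it also contains KΨ_I g for every I ≠ ∅.

Let τ be the next factor. There are three cases.

*Case 1: |h(a)| < B for all a in the support of g.* Append τ unchanged, and replace g by τ_\*g.

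*Case 2: Case 1 fails and τ is elementary.* Append the pumping given by (5). Then κ(g) is positive and bounded, and the new lattice contains Kκ(g)[u]. So (β) holds for the circulation [u] and the integer Kκ(g).

*Case 3: Case 1 fails and τ is an invertible loop at q.* Here κ(g) need not be bounded, so we first insert a fixed family.

Consider all families Ψ from q to q for which Ψ(0) is an invertible loop. Let Λ(Ψ) be the lattice generated by the vectors Ψ_I g with I ≠ ∅. Choose Ψ so that Λ(Ψ) has maximal rank, making this choice depend only on q and g. The rank is positive, by (5) applied to τ.

Fix a nonzero vector g₀ = Ψ_I g with I ≠ ∅. It is a nonnegative circulation. Let d be the index of Λ(Ψ) in H_q ∩ ℚΛ(Ψ). Since only finitely many pairs (q, g) occur, g₀ and d are bounded.

Choose r ≥ 1 such that Ψ(0)^r acts as the identity on H_q/mH_q. Let τ′ consist of r − 1 copies of Ψ(0) followed by τ. Append Ψ and then τ′. This maintains the congruence, and the new lattice contains Kτ′_\*Λ(Ψ).

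If τ′ maps every letter in the support of g₀ to a path shorter than B, then (β) holds for the bounded circulation τ′_\*g₀.

Otherwise (5) gives a pumping of τ′ with |u| ≤ B and κ(g₀) > 0. Let Ψ′ be Ψ followed by this pumping. Then Λ(Ψ′) contains both τ′_\*Λ(Ψ) and κ(g₀)[u]. By maximality of the rank, [u] lies in the rational span of τ′_\*Λ(Ψ). Since τ′_\* is an automorphism of H_q, it follows that

  d[u] ∈ τ′_\*Λ(Ψ).

So (β) holds for [u] and Kd. Although τ′ depends on σ and m, the bounds on [u] and Kd do not.

*The ground state.* There are boundedly many factors, so at the end g and K are still bounded. Use the original words for the letters. Then (4) gives a polynomial f with f(0) ≡ |σ(x)| (mod m).

If λ_a ≥ |M| for some a in the support of g, add a parameter for that word. Then D_f divides Kωg_a.

Otherwise Σ_a g_a λ_a is positive and bounded. In case (α) it equals |σ(x)|, which we exclude by the choice of t. In case (β), f is nonconstant and D_f divides KΣ_a g_a λ_a.

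Thus D_f is at most a constant C that does not depend on m. Carry out the construction with m = C!. ∎

### 5.4 Almost Periodicity

**Lemma 5.** Let f be a nonconstant multi-affine polynomial with coefficients in ℕ and content D. Its values on ℕ-tuples cover f(0) + Dℕ up to density zero. Every progression in f(0) + Dℕ contains a progression of values.

*Proof.* We may assume that f(0) = 0 and D = 1.

First, f is surjective modulo every integer. For a prime p, take a monomial that is minimal under divisibility among those whose coefficient is prime to p. Set the variables outside it to 0, and all but one of its variables to 1. The remaining variable has a coefficient prime to p, so f is surjective modulo every power of p. The Chinese remainder theorem gives the general case.

Given a class modulo m, choose a point with positive coordinates at which f lies in that class. Increasing a variable that occurs in f by multiples of m gives a progression of values. This proves the second assertion.

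We prove the first by induction on the number of variables. The case of one variable is clear. Otherwise single out a variable y. As a polynomial in the other variables, f has constant term cy and nonconstant coefficients a_i + b_i y. Put D(y) = gcd_i(a_i + b_i y). By induction, for each y ≥ 1 the values cover the class

  cy mod D(y)

up to density zero. It suffices to show that finite unions of these classes have density arbitrarily close to one.

If the vectors (a_i, b_i) have rank two, every D(y) divides a fixed nonzero minor. Surjectivity modulo that minor shows that finitely many of the classes cover ℤ. The same argument applies if all b_i vanish.

In the remaining case D(y) = a + by, with a ≥ 0, b > 0 and gcd(a, b, c) = 1. Put G(n, y) = D(y)n + cy. This polynomial is also surjective modulo every integer, and

  bG(n, y) + ac = D(y)(bn + c).

Let m = b^e. Consider a residue r modulo m such that p^e ∤ br + ac for every prime p dividing b. The other residues have total density tending to zero as e → ∞.

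Choose n₀, y₀ ≥ 1 with G(n₀, y₀) ≡ r (mod m), and put δ = gcd(D(y₀), bm). By the displayed identity, δ divides br + ac. By the choice of r, it follows that δ divides m.

As y runs through y₀ + mℕ, the number D(y)/δ runs through a progression whose first term is prime to its difference. By Dirichlet's theorem, the primes ℓ ∤ m in this progression have a divergent sum of reciprocals.

Suppose that D(y) = δℓ for such a prime. Every integer congruent to r modulo m is congruent to cy modulo δ. So it lies in the class cy mod D(y) as soon as it is congruent to cy modulo ℓ. By the Chinese remainder theorem, finitely many such primes leave uncovered a proportion ∏(1 − 1/ℓ) of the class of r. This product tends to zero. ∎

*Proof of Theorem 1.* The assertion passes to finite unions, so we may consider a system in the form of Section 5.2.

By Lemma 4, there are a number t and finitely many length polynomials f whose classes f(0) + D_fℤ cover S ∩ [t, ∞). Given any such data, let P agree with S below t, and with the union of these classes from t onwards. By Lemma 5, P is a hull of S and P ∖ S has density zero.

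It remains to compute such data. We can decide whether a proposed pair (u, c) is a pumping. Write a variable Y ∈ u\* in place of u^n, and ask whether some equation or regular constraint can fail. This is a finite disjunction of string formulas. Hence the length polynomials can be enumerated.

Enumerate finite sets of length polynomials together with thresholds t. For each choice, test whether there is a solution with |x| ≥ t whose length lies outside all the classes. This is a regular constraint on x. Eventually the answer is no. The elements of S below t are computed by the same kind of test. ∎

### 5.5 Termination

The *relation* of a block is the set of tuples of measured lengths for which the block is satisfiable. Restricting coordinates to ultimately periodic sets gives the relation of another block. Every block relation R has the following two properties.

- **Hulls.** Every projection of R to one coordinate has a hull.
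- **Rays.** There is a bound B such that, whenever v ∈ R and v_i ≥ B, some nonnegative integer vector d with d_i > 0 satisfies v + ℕd ⊆ R.

For string blocks these follow from Theorem 1 and Lemma 2. For arithmetic blocks they hold because R is semilinear.

If P is a hull of S, write P^{[t]} for the set that agrees with S below t and with P from t onwards. It is ultimately periodic and contains S.

**Lemma 6.** Let R be a block relation with coordinates 0, …, k, and let P_i be a hull of S_i for 1 ≤ i ≤ k. Put

  R_S = {v ∈ R : v_i ∈ S_i for all i ≥ 1},

  R_t = {v ∈ R : v_i ∈ P_i^{[t]} for all i ≥ 1}.

For all sufficiently large t:

1. If R_t is nonempty, so is R_S.
2. If v ∈ R_t, v₀ ≥ t and m ≥ 1, then v₀ + mℕ contains a progression of 0-th coordinates of elements of R_S.

*Proof.* Choose B₀ beyond which all P_i are periodic. Choose B_{l+1} > B_l to be a ray bound for each of the finitely many relations obtained from R by fixing some coordinates, possibly none, to values below B_l. Let t ≥ B_{k+2}.

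Take v ∈ R_t. It has k + 1 coordinates, so one of the intervals [B_l, B_{l+1}) with 0 ≤ l ≤ k + 1 contains none of them. Fix the coordinates below B_l, and call the resulting relation R′. Each fixed coordinate v_i with i ≥ 1 already lies in S_i. We may assume that m is a multiple of the periods of all P_i.

Treat the other coordinates i ≥ 1 in turn. There is a ray v + ℕd ⊆ R′ with d_i > 0. The progression v_i + md_iℕ lies in P_i, so it contains a progression in S_i. Move v along v + mℕd until v_i is the first term of that progression. Then multiply m by its difference.

All later moves add nonnegative multiples of the new m to each coordinate. So v_i stays in S_i, and the untreated coordinates stay large and in their hulls. At the end v ∈ R_S, which proves the first assertion.

If v₀ ≥ t, then coordinate 0 was not fixed. One more ray, with d₀ > 0, gives v + mℕd ⊆ R_S. This proves the second assertion. ∎

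*Proof of Theorem 2.* Suppose that all relaxations hold. We may treat each tree of the link graph separately. Choose a block as its root.

For an edge e, let S_e be the set of values of its length for which all blocks below e are jointly satisfiable. Let S_e^N be the corresponding set when the lengths at the two ends of each edge, including e, need only be ≈_N-equivalent. In S_e^N we record the value at the upper end of e.

We prove the following by induction from the leaves:

(6) The set S_e has a hull P_e. For every t, we have S_e^N ⊆ P_e^{[t]} for all sufficiently large N.

Let R be the relation of the block just below e. Coordinate 0 belongs to e, and coordinates 1, …, k belong to the child edges, whose sets S_i have hulls P_i. Then S_e is the projection of R_S to coordinate 0.

Take t₀ large enough for Lemma 6. Since R_{t₀} is a block relation, its projection to coordinate 0 has a hull P_e, and S_e ⊆ P_e. Every progression in P_e contains a number v₀ ≥ t₀ with v ∈ R_{t₀}. By the second assertion of Lemma 6, it therefore contains a progression in S_e. So P_e is a hull of S_e.

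Given t, choose t′ ≥ t₀ large enough for Lemma 6 on each relation R ∩ {v₀ = n} with n < t. By its first assertion, every 0-th coordinate of R_{t′} that is below t belongs to S_e. So the projection of R_{t′} lies in P_e^{[t]}.

By induction, S_i^N ⊆ P_i^{[t′]} for all large N. For large N, the set P_e^{[t]} is also a union of ≈_N-classes. Hence S_e^N ⊆ P_e^{[t]}, which proves (6).

Finally, let R be the relation of the root block, with an extra coordinate 0 that is constantly zero. Choose t by Lemma 6, and choose N by (6) for all edges at the root. The N-th relaxation holds, so R_t is nonempty. Thus R_S is nonempty, and the blocks of the tree are jointly satisfiable. ∎

## 6 Related Work

**Restricted equations.** Acyclic and chain-free constraints [1,2], Le's fragment [12], regular-oriented equations [13] and two-variable quadratic equations [5] all limit the way variables occur in equations. They allow comparisons of lengths within one component, so our fragment complements them. If the length relation of a string block is effectively Presburger, the block can be replaced by that formula before length-acyclicity is tested. We take the use of dependency cycles and periodic sets from [12], but do not rely on its termination theorem.

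**Unrestricted equations.** Solution sets with regular constraints are EDT0L languages [3]. Ciobanu and Zetzsche [4] use this to decide counting disequalities. Theorem 1 does not follow from the EDT0L property alone, since the length set of an EDT0L language can be the squares or the powers of two. Theorem 1 also gives a necessary condition for a language to be expressible in the sense of Karhumäki, Mignosi and Plandowski [10], and this condition remains valid with regular constraints.

**Techniques.** Lemma 1 follows the classical treatment of large powers [11,14]. The closest results to Lemma 2 that we know are those of Diekert, Natterer and Thumm [6] on the exponent of periodicity, for quadratic equations with certain regular constraints and for equations in two variables. Trimming bands to obtain a forest is a discrete analogue of Gaboriau's independent generators [7]. The compression steps and their size analysis are due to Jeż [9], and the graph folds to Stallings [17].

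## 7 Conclusion and Future Work

For word equations with regular membership, the lengths of a variable form an ultimately periodic set up to density zero. When the string and arithmetic components of a formula form a forest, information about thresholds and residues is enough to decide satisfiability.

Two questions remain. The first is the complexity of the procedure, since Lemma 2 is proved by compactness and gives no explicit bound. The second is decidability when the link graph has exactly one cycle, for example for one constraint |x| = |y| inside a single component. The local–global principle fails there, and our results do not settle that case.

## References

1. P. A. Abdulla, M. F. Atig, Y.-F. Chen, L. Holík, A. Rezine, P. Rümmer, J. Stenman. String constraints for verification. CAV 2014.
2. P. A. Abdulla, M. F. Atig, B. P. Diep, L. Holík, P. Janků. Chain-free string constraints. ATVA 2019.
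3. L. Ciobanu, V. Diekert, M. Elder. Solution sets for equations over free groups are EDT0L languages. *Int. J. Algebra Comput.* 26, 2016.
4. L. Ciobanu, G. Zetzsche. Slice closures of indexed languages and word equations with counting constraints. LICS 2024.
5. J. D. Day, M. Konefal. Word equations with length constraints via weak arithmetics and matrix reachability problems. RP 2025.
6. V. Diekert, S. Natterer, A. Thumm. Quadratic word equations with regular constraints and the exponent of periodicity. arXiv:2511.08208.
7. D. Gaboriau. Générateurs indépendants pour les systèmes d'isométries de dimension un. *Ann. Inst. Fourier* 47, 1997.
8. S. Gambhir. Satisfiability of word equations with length constraints is undecidable. arXiv:2612.13897.
9. A. Jeż. Recompression: a simple and powerful technique for word equations. *J. ACM* 63, 2016.
10. J. Karhumäki, F. Mignosi, W. Plandowski. The expressibility of languages and relations by word equations. *J. ACM* 47, 2000.
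11. A. Kościelski, L. Pacholski. Complexity of Makanin's algorithm. *J. ACM* 43, 1996.
12. Q. L. Le. A decision procedure for string logic with equations, regular membership and length constraints. arXiv:1610.01331.
13. A. W. Lin, R. Majumdar. Quadratic word equations with length constraints, counter systems, and Presburger arithmetic with divisibility. *Log. Methods Comput. Sci.* 17(4), 2021.
14. G. S. Makanin. The problem of solvability of equations in a free semigroup. *Mat. Sbornik* 103, 1977.
15. A. Mansutti, M. Starchak. Undecidability of word equations with length constraints via a ternary Euclidean algorithm. arXiv:2612.41401.
16. K. U. Schulz. Makanin's algorithm for word equations: two improvements and a generalization. IWWERT 1990, LNCS 572.
17. J. R. Stallings. Topology of finite graphs. *Invent. Math.* 71, 1983.
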